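# The Linear Span of Network Games Priors for Graph Topology Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Liu, Wai and So proposed to regularize graph learning with the social welfare of a network game, in place of a structural penalty. We ask which penalties can be rebuilt by adding up such priors. We show that every such prior, whatever its interaction function, solves the square of John's ultrahyperbolic equation in the edge weights. Equivalently, it has the same mean under two explicit random rewirings. If the game may also contain arbitrarily weak known links, this is the only constraint: every continuous solution is a uniform limit of linear combinations of welfare functions. Sparsity, degree and log-determinant penalties are reached, while the nuclear norm is missed by a constant fraction of its range. We extend the characterization to games on $d$ coupled copies of the graph. On the original feasible set with $N$ nodes, all continuous regularizers are reached if and only if $d\ge N-\frac12-\sqrt{N+\frac14}$.

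## I. Introduction

When graph signals are scarce, the learnt topology depends heavily on the regularizer. Classical regularizers are *structural*: they penalize edge weights, degrees or spectra [3], [4]. Zhang, Liu, Wai and So [1] introduced a *functional* prior, which scores a candidate graph by the social welfare of a game played on it. Their sequel [2] shows that functional priors cover a class of polynomial graph filter regularizers, and suggests that they may be more general than structural priors.

Regularizers are combined by addition. Sums of welfare functions also arise when a network serves several tasks, or when the marginal benefits are random. This raises the question:

> *Which regularizers can be built from linear combinations of network games priors?*

One might expect all of them, since the interaction function ranges over an infinite-dimensional set. The following identity shows otherwise. Let $U,V\in\mathbb R^{N\times2}$. Draw, independently and uniformly, an angle $\theta$, a $2\times2$ orthogonal matrix $Q$, and unit vectors $\xi,\zeta\in\mathbb R^2$. We will see that every network games prior $\mathcal R$ satisfies

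$$
\mathbb E\,\mathcal R\big(W+\cos\theta\;UQV^\top\big)=\mathbb E\,\mathcal R\big(W+U\xi\zeta^\top V^\top\big),\tag{1}
$$

provided that the rewired graphs stay feasible. The identity is exact, even for nonlinear games with no closed-form equilibrium.

Our contributions are:

- We prove that (1) characterizes the closed span of the priors on full-dimensional convex sets, once weak known links are allowed. We also determine the span on every compact convex set of feasible graphs, and for games on $d$ copies, or *layers*, of the graph (Theorem 1).
- We show that nonlinear dynamics, hidden states and other merit functions do not enlarge this span.
- We find the exact number of layers needed to reach all regularizers (Theorem 2), and we locate several classical priors in the resulting hierarchy (Table I).

| Regularizers on the feasible set of [1] | Layers needed |
|---|---|
| Entrywise penalties, degree penalties, $\log\det(I-W)$ | $1$ |
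| Nuclear norm, $N\ge6$ | $2$ |
| All polynomials of degree at most $k$, $N\ge2\lfloor\sqrt k\rfloor+1$ | $\lfloor\sqrt k\rfloor$ |
| All continuous functions, $N\ge3$ | $\lceil N-\frac12-\sqrt{N+\frac14}\,\rceil$ |

*Table I: The least number of layers that allows uniform approximation.*

**Related Works.** The closest results are the linear relaxation in [1] and the polynomial approximations in [2]. They relate particular regularizers to functional priors, whereas we seek a necessary and sufficient condition. For message passing networks, [5] gives lower bounds on the size of a single network, and [6], [7] show that one feature per layer matches the Weisfeiler–Leman test. Our results concern sums of arbitrarily many models over a continuum of edge weights.

The tools are classical. John [8] described the range of the X-ray transform by a $2\times2$ determinant of derivatives, and (1) is modeled on Ásgeirsson's mean value theorem [9]. Our one-layer result is akin to range theorems for integrals of differential forms over planes [10], and to the hypergeometric equations for residues [11]. Writing an equilibrium as the integral of a delta function times a Jacobian is a device familiar from [12]. The Young diagrams that appear are the hook diagrams of [13]. The dimension count in Theorem 2 is of the type used in factor analysis [14] and matrix completion [15]. To our knowledge, the characterization and thresholds below are new.

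## II. Preliminary: The Network Games Prior

Write $\|A\|_\infty$ for the largest absolute row sum of $A$, and fix $0<c<1$. The formulation of [1] learns a graph from

$$
\mathcal S=\{W\in\mathbb R^{N\times N}:W\ge0,\ \operatorname{diag}(W)=\mathbf 0,\ W\mathbf 1=c\mathbf 1\}.
$$

We also use its undirected part $\mathcal S_{\rm sym}=\{W\in\mathcal S:W=W^\top\}$ and the full-dimensional set $\mathcal S^+=\{W\ge0:W\mathbf 1\le c\mathbf 1\}$. We keep the assumption of [1] on the interaction function $f$, excluding only the zero function.

**H1.** *The map $f:\mathbb R_+\to\mathbb R_+$ is concave, non-decreasing, 1-Lipschitz and twice differentiable, with $f(0)=0$, $|f''|\le1$ and $f\not\equiv0$.*

On a graph $A\ge0$ with $\|A\|_\infty<1$, agent $i$ has marginal benefit $b_i\ge0$ and payoff $-y_i^2/2+y_i(b_i+\sum_{j\ne i}A_{ij}f(y_j))$. A self-loop adds $A_{ii}\int_0^{y_i}f$ to this payoff. The Nash equilibrium and the social welfare are given by

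$$
y=b+Af(y),\qquad \mathsf{Wel}(A;b)=\mathbf 1^\top y,\tag{2}
$$

with $f$ applied entrywise. The solution is unique because the right-hand side is a contraction in the maximum norm. The method of [1] minimizes $J(W;X)-\lambda\,\mathsf{Wel}(W;b)$ over $\mathcal S$, where $J$ measures the fit to the signals $X$.

## III. The Span of Network Games Priors

We first define a narrow and a broad family of priors. We then show that they have the same closed span, and describe it.

**Layered Games.** Fix any $0<\delta<1-c$. For $d\ge1$, put $n=Nd$ and $\mathcal W=I_d\otimes W$. Consider the priors

$$
W\mapsto\mathsf{Wel}(\mathcal W+B;b),\qquad b\in\mathbb R^n_+,\quad B\in\mathbb R_+^{n\times n},\quad\|B\|_\infty<\delta.\tag{3}
$$

This is the game (2) on $d$ copies of the unknown graph, with weak known links $B$. The prior of [1] has $d=1$ and $B=0$. For a non-empty compact convex set $\mathcal K\subseteq\mathcal S^+$, let $\mathcal H_d(\mathcal K)$ be the closed linear span of (3) in $C(\mathcal K)$, under the uniform norm.

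**Equilibrium Priors.** A *$d$-layer equilibrium prior* on an open set $O\subseteq\mathbb R^{N\times N}$ is a function $W\mapsto\phi(y(W))$. Here $\phi:\mathbb R^m\to\mathbb R$ and $y:O\to\mathbb R^m$ are continuous, $m$ is arbitrary, and $y(W)$ solves

$$
Y\big(y,WF(y)\big)=0.\tag{4}
$$

The maps $F:\mathbb R^m\to\mathbb R^{N\times d}$ and $Y:\mathbb R^m\times\mathbb R^{N\times d}\to\mathbb R^m$ are $C^1$. The Jacobian of the left-hand side of (4) with respect to $y$ must be invertible at $y(W)$.

**Example 1.** Extend $f$ by $f'(0)x$ for $x<0$. Then (3) is a $d$-layer equilibrium prior on $\{\|W\|_\infty<1-\delta\}\supset\mathcal S^+$. The race-and-tournament and gene regulation models of [2] have one layer on their smooth non-degenerate branches. A feed-forward message passing network with $C^1$ activations has $d$ layers in our sense if it computes $d$ products of $W$ with a vector in total.

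### A. Characterizing the Span

For a polynomial $p(W)$, let $p(\partial)$ be the operator obtained by replacing each $W_{ij}$ by $\partial/\partial W_{ij}$. Let $\mathcal I_d$ be the ideal of $\mathbb R[W]$ generated by

$$
\det(U^\top WV)^{d+1},\qquad U,V\in\mathbb R^{N\times(d+1)}.
$$

Let $T$ be the linear space parallel to the affine hull of $\mathcal K$. Let $\mathcal A_T$ be the algebra of polynomials in the linear forms $\langle E,W\rangle$, $E\in T$. Thus $p(\partial)$ differentiates only along $\mathcal K$ when $p\in\mathcal A_T$.

**Theorem 1.** *Assume H1. For $\mathcal R\in C(\mathcal K)$, the following are equivalent.*

*(a) $\mathcal R\in\mathcal H_d(\mathcal K)$.*

*(b) $\mathcal R$ is a uniform limit of linear combinations of $d$-layer equilibrium priors, each defined on a neighborhood of $\mathcal K$.*

*(c) For every $p\in\mathcal I_d\cap\mathcal A_T$, we have $p(\partial)\mathcal R=0$ as a distribution on the relative interior of $\mathcal K$.*

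*These conditions imply the following one, where $Q_0,\dots,Q_d$ are independent and uniform on the orthogonal group $\mathrm O(d+1)$.*

*(d) For all $W$ and $U,V\in\mathbb R^{N\times(d+1)}$ such that the argument of $\mathcal R$ below always lies in $\mathcal K$,*

$$
\mathbb E\Big[\det(Q_0\cdots Q_d)\;\mathcal R\big(W+U(Q_0+\dots+Q_d)V^\top\big)\Big]=0.\tag{5}
$$

*If $\mathcal K$ has non-empty interior, then all four conditions are equivalent, and (c) reads*

$$
\det(U^\top\partial\,V)^{d+1}\,\mathcal R=0\quad\text{for all }U,V\in\mathbb R^{N\times(d+1)}.\tag{6}
$$

The proof, in Appendix A, writes an equilibrium prior as a limit of integrals whose integrands are a function of $WF$ times a determinant. It then shows that linear games already generate every product of this form.

For $d=1$, the operators in (6) include $(\partial_{ij}\partial_{kl}-\partial_{il}\partial_{kj})^2$, the square of John's operator. Moreover, (5) becomes (1). To see this, write $Q_0+Q_1=Q_0(I+Q_0^\top Q_1)$. Given that $Q_0^\top Q_1$ is a rotation, this matrix has the law of $2\cos\theta\,Q$. Given that it is a reflection, the law is that of $2\xi\zeta^\top$. Absorbing the factor $2$ into $U$ gives (1).

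By Theorem 1, $\mathcal H_d(\mathcal K)$ depends on neither $f$ nor $\delta$. In particular, every one-layer equilibrium prior is a limit of combinations of the linear welfare functions $\mathbf 1^\top(I-W-B)^{-1}b$.

Our negative results apply in particular to $B=0$. The positive results do need the known links. If $B=0$ and column $i$ of $W$ vanishes, then the welfare is affine in row $i$. Hence even $\|W\|_{\rm F}^2$ would be out of reach on $\mathcal S$ for $N\ge3$.

### B. Number of Layers for Universal Approximation

The spaces $\mathcal H_d(\mathcal K)$ increase with $d$. The next result determines when they fill $C(\mathcal K)$.

**Theorem 2.** *Assume H1 and $N\ge3$. Then*

1. *$\mathcal H_d(\mathcal S^+)=C(\mathcal S^+)$ if and only if $d\ge N$;*
2. *$\mathcal H_d(\mathcal S)=C(\mathcal S)$ if and only if $d\ge N-\frac12-\sqrt{N+\frac14}$;*
3. *$\mathcal H_d(\mathcal S_{\rm sym})=C(\mathcal S_{\rm sym})$ if and only if $2d\ge N-\frac12-\sqrt{2N+\frac14}$.*

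The proof, in Appendix B, reduces the question to low-rank matrix completion. One layer is universal on $\mathcal S$ only for $N\le3$. At $N=34$, the size of the Karate Club graph used in [1], exactly $28$ layers are needed on $\mathcal S$ and $13$ on $\mathcal S_{\rm sym}$.

## IV. Case Studies with Structural Priors

We now apply Theorem 1 to common regularizers. Let $\sigma_1(W)\ge\dots\ge\sigma_N(W)$ be the singular values of $W$.

**Proposition 1.** *Assume H1, and let $g$ denote any continuous function.*

1. *$\mathcal H_1(\mathcal K)$ contains $g(Wu)$ and $g(W^\top u)$ for every $u\in\mathbb R^N$, every $\operatorname{tr}W^k$, and $\log\det(I-W)$.*
2. *$\mathcal H_d(\mathcal K)$ contains every polynomial of degree less than $(d+1)^2$. If $N\ge2d+3$, then $\mathcal H_d(\mathcal S)$ misses a polynomial of degree $(d+1)^2$.*
3. *$\mathcal H_2(\mathcal K)$ contains $\sum_ig(\sigma_i(W))$.*

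Part 1 covers entrywise penalties, by taking $u=e_j$, and degree penalties, by taking $u=\mathbf 1$. Part 2 shows that all polynomial regularizers of degree $k$ are reached with only $\lfloor\sqrt k\rfloor$ layers.

Next consider $\mathcal R_K(W)=\sum_{i>K}\sigma_i(W)$, which is the structural prior for graphs with $K$ modules in [2, Eq. (7)]. The case $K=0$ is the nuclear norm. On $\mathcal S$, the values of $\mathcal R_K$ lie in $[0,cN]$.

**Proposition 2.** *Assume H1, $N\ge6$ and $0\le K\le N/3$. Every $\Phi\in\mathcal H_1(\mathcal S)$ satisfies*

$$
\max_{W\in\mathcal S}|\mathcal R_K(W)-\Phi(W)|\ge\Big(\frac1\pi-\frac14\Big)c\,\Big\lfloor\frac N3\Big\rfloor.
$$

The proof applies (1) to many disjoint blocks of the graph. Thus one-layer functional priors do not subsume this structural prior, however many of them are combined.

## V. Conclusions

We have determined the closed linear span of network games priors with weak known links. It is the solution space of a determinantal system of differential equations, which depends on the game only through the number of layers. The approximations use coefficients of both signs, and we give no bound on the number of terms. Rates of approximation, the cone of non-negative combinations, and the exact span for $B=0$ remain open.

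## Appendix A: Proof of Theorem 1

For a partition $\nu$ with at most $N$ rows, let $\rho_\nu$ be the corresponding irreducible polynomial representation of $\mathrm{GL}_N$. Let $M_\nu\subset\mathbb R[W]$ be the span of the entries of $\rho_\nu(W)$. We use four published facts.

- **(F1)** [16] We have $\mathbb R[W]=\bigoplus_\nu M_\nu$. The summands are irreducible and pairwise non-isomorphic under the substitutions $W\mapsto G_1WG_2$ with $G_1,G_2$ invertible. If $\nu$ is the $r\times r$ square, then $M_\nu$ is spanned by the polynomials $\det(U^\top WV)^r$ with $U,V\in\mathbb R^{N\times r}$.
- **(F2)** [16, §4] The ideal generated by $M_\nu$ is the sum of the $M_\tau$ whose diagram $\tau$ contains $\nu$.
- **(F3)** [17, Ch. I] Tensoring $\rho_\nu$ with $\operatorname{Sym}^a$, respectively $\wedge^a$, adds a horizontal, respectively vertical, strip of $a$ boxes in all possible ways (Pieri's rule). Also, $\operatorname{tr}Z^k=\sum_{r=0}^{k-1}(-1)^r\operatorname{tr}\rho_{(k-r,1^r)}(Z)$ for $k\ge1$. Diagrams with more rows than the matrix size are dropped.
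- **(F4)** (Malgrange's approximation theorem [18, §7.6].) On a convex open set, every smooth solution of finitely many constant-coefficient equations $p_j(\partial)g=0$ is a locally uniform limit of finite sums of solutions $q(x)e^{\langle z,x\rangle}$. Here $q$ is a complex polynomial and $z$ is a complex vector.

Give $\mathbb R[W]$ the inner product $(p,q)=(p(\partial)q)(0)$. The substitution $(G_1,G_2)$ has adjoint $(G_1^\top,G_2^\top)$. Hence orthogonal complements of invariant subspaces are invariant, and the $M_\nu$ are mutually orthogonal by (F1).

Let $\mathcal P_d$ be the space of polynomial solutions of (6). Since $\mathcal I_d$ is an ideal, $\mathcal P_d=\mathcal I_d^\perp$. Facts (F1) and (F2) give

$$
\mathcal I_d=\bigoplus_{\nu_{d+1}>d}M_\nu,\qquad\mathcal P_d=\bigoplus_{\nu_{d+1}\le d}M_\nu.\tag{7}
$$

We will show that each of (a), (b) and (c) describes the closure of $\mathcal P_d$ in $C(\mathcal K)$.

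**Lemma 1.** *Each of the following families spans $\mathcal P_d$:*

1. *the products $q(\mathcal Wu)\,\Delta(\mathcal W)$, where $q$ is a polynomial, $u\in\mathbb R^n$, and $\Delta$ is a minor or the constant $1$;*
2. *the traces $\operatorname{tr}\big((C\mathcal W)^k\big)$, where $C\in\mathbb R^{n\times n}$ and $k\ge0$.*

*Proof.* Both spans are graded and contain the constants. Fix a degree $k\ge1$, and first replace $\mathcal W$ by a general $n\times n$ matrix $Z$.

The entries of $\operatorname{Sym}^aZ$ have the same span as the polynomials $q(Zu)$ with $q$ homogeneous of degree $a$. The entries of $\wedge^rZ$ are the $r\times r$ minors. So in degree $k$ the first family spans the entries of

$$
\bigoplus_{r=0}^k\operatorname{Sym}^{k-r}Z\otimes\wedge^rZ.\tag{8}
$$

By Pieri's rule, this span is the sum of the spaces $M_\nu$, for matrices of size $n$, over all $\nu=(k-r,1^r)$.

By (F3), $\operatorname{tr}((CZ)^k)$ lies in this sum. For $C=I$, it has a non-zero component in every summand. The span of these traces is invariant under $Z\mapsto G_1ZG_2$, so it is the whole sum by (F1). The two families therefore have the same span.

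Now put $Z=I_d\otimes W$. Then (8) becomes the direct sum of all products

$$
\operatorname{Sym}^{a_1}W\otimes\dots\otimes\operatorname{Sym}^{a_d}W\otimes\wedge^{r_1}W\otimes\dots\otimes\wedge^{r_d}W\tag{9}
$$

of total degree $k$. Its constituents are the diagrams built from $d$ horizontal strips followed by $d$ vertical strips. The horizontal strips occupy at most $d$ rows, and each vertical strip adds at most one box to row $d+1$. Hence $\nu_{d+1}\le d$.

Conversely, any diagram with $\nu_{d+1}\le d$ arises in this way: add its first $d$ rows one at a time, then the rest of its first $d$ columns one at a time. The lemma follows from (7). ∎

**Lemma 2.** *The restrictions of the polynomials in $\mathcal P_d$ belong to $\mathcal H_d(\mathcal K)$.*

*Proof.* Let $\mu$ be a finite signed measure on $\mathcal K$ that annihilates the priors (3). By the Hahn–Banach theorem, it suffices to show that $\mu$ annihilates $\mathcal P_d$.

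Under H1, $\kappa=f'(0)\in(0,1]$. The equilibrium with benefits $\epsilon b$ satisfies $\|y\|_\infty\le\epsilon\|b\|_\infty/(1-c-\delta)$, so $f(y)=\kappa y+o(\epsilon)$. As $\epsilon\downarrow0$ we obtain, uniformly on $\mathcal K$,

$$
\epsilon^{-1}\mathsf{Wel}(\mathcal W+B;\epsilon b)\to\mathbf 1^\top(I-\kappa B-\kappa\mathcal W)^{-1}b=\kappa^{-1}\mathbf 1^\top(I-C\mathcal W)^{-1}Cb,
$$

where $C=\kappa(I-\kappa B)^{-1}$. The vectors $Cb$ with $b\ge0$ span $\mathbb R^n$. Therefore

$$
\int\mathbf 1^\top(I-C\mathcal W)^{-1}\,d\mu=0.
$$

The left-hand side is real analytic in $C$ on the ball $\|C\|_\infty<1/c$. As $B$ ranges over entrywise positive matrices with $\|B\|_\infty<\delta$, the matrix $C$ ranges over a non-empty open subset of this ball, because $\|C\|_\infty\le1/(1-\delta)<1/c$. So the integral vanishes on the whole ball. Expanding at $C=0$ gives

$$
\int\mathbf 1^\top(C\mathcal W)^k\,d\mu=0\qquad\text{for all }C\text{ and all }k\ge0.\tag{10}
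$$

The case $k=0$ shows that $\mu$ annihilates constants. For $k\ge1$, let $h(C)=\int\operatorname{tr}((C\mathcal W)^k)\,d\mu$. For any $v\in\mathbb R^n$, its derivative at $C$ in the direction $v\mathbf 1^\top C$ is $k\int\mathbf 1^\top(C\mathcal W)^kv\,d\mu$, which vanishes by (10).

Choose an invertible matrix $P$ with first row $\mathbf 1^\top$. Regard $h$ as a polynomial in the rows $x_1,\dots,x_n$ of $PC$. Taking $v=P^{-1}e_j$ gives

$$
x_1\cdot\nabla_{x_j}h=0,\qquad j=1,\dots,n.
$$

For $j=1$, Euler's identity shows that $h$ does not depend on $x_1$. Since $x_1$ is arbitrary, the other equations then force $\nabla_{x_j}h=0$. Thus $h\equiv h(0)=0$, and $\mu$ annihilates $\mathcal P_d$ by Lemma 1. ∎

**Lemma 3.** *Every $d$-layer equilibrium prior $\Phi$ solves (6) as a distribution on its domain.*

*Proof.* It suffices to show that, near each point $W_0$, the prior is a uniform limit of elements of $\mathcal P_d$. Put $u(y)=\operatorname{vec}F(y)$, so that $\operatorname{vec}(WF(y))=\mathcal Wu(y)$. For $x=(y,z)\in\mathbb R^{m+n}$, define

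$$
G_W(x)=\big(Y(y,z),\ z-\mathcal Wu(y)\big).
$$

Its Jacobian determinant is

$$
D_W(x)=\det\big(Y_y(x)+Y_z(x)\,\mathcal W\,u'(y)\big).
$$

Let $x(W)=(y(W),\mathcal Wu(y(W)))$. Then $G_W(x(W))=0$, and $D_{W_0}(x(W_0))\ne0$ by assumption.

Apply the inverse function theorem to $(W,x)\mapsto(W,G_W(x))$. It gives a closed ball $\mathcal B$ around $W_0$, an open ball $\mathcal X$ around $x(W_0)$, and $\eta>0$ with the following properties for $W\in\mathcal B$:

- $G_W$ maps $\mathcal X$ diffeomorphically onto a set containing $\{\|\omega\|\le\eta\}$;
- $D_W$ has a fixed sign $s$ on $\mathcal X$;
- $G_W^{-1}(\omega)$ is jointly continuous in $(W,\omega)$, and $G_W^{-1}(0)=x(W)$.

For $\epsilon<\eta$, let $\psi_\epsilon$ be a continuous probability density supported in $\{\|\omega\|\le\epsilon\}$. Regard $\phi$ as a function of $x$. A change of variables gives

$$
s\int_{\mathcal X}\phi(x)\,\psi_\epsilon(G_W(x))\,D_W(x)\,dx=\int\phi\big(G_W^{-1}(\omega)\big)\psi_\epsilon(\omega)\,d\omega.\tag{11}
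$$

The right-hand side tends to $\Phi(W)$ uniformly on $\mathcal B$ as $\epsilon\downarrow0$.

On the left, approximate $\psi_\epsilon$ by a polynomial $q$, uniformly on the bounded set $\{G_W(x):W\in\mathcal B,\ x\in\mathcal X\}$. For fixed $x$, the factor $q(G_W(x))$ is a polynomial in $\mathcal Wu(y)$. By the Laplace and Cauchy–Binet expansions, $D_W(x)$ is a linear combination of $1$ and the minors of $\mathcal W$. By Lemma 1, the new integrand lies in $\mathcal P_d$. Its degree is bounded independently of $x$, so its integral also lies in $\mathcal P_d$. ∎

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^{N\times N}$ be any non-empty compact convex set. A function $\mathcal R\in C(\mathcal K)$ satisfies (c) if and only if it is a uniform limit of elements of $\mathcal P_d$.*

*Proof.* Elements of $\mathcal P_d$ satisfy (c), and (c) passes to uniform limits.

For the converse, $\mathcal P_d$ is invariant under translations, so we may assume that $0$ lies in the relative interior of $\mathcal K\subset T$. The ideal $\mathcal I_d\cap\mathcal A_T$ of $\mathcal A_T$ has finitely many homogeneous generators. For $0<t<1$, the function $\mathcal R(t\,\cdot)$ therefore solves the same system on a neighborhood of $\mathcal K$ in $T$. It tends to $\mathcal R$ uniformly as $t\uparrow1$.

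After mollifying, we may assume that $\mathcal R$ is a smooth solution on a convex neighborhood of $\mathcal K$ in $T$. By (F4), it is a uniform limit of entire solutions. Each homogeneous Taylor term of an entire solution is a solution, since the equations are homogeneous. Truncating and taking real parts shows that $\mathcal R$ is a uniform limit of real polynomial solutions on $T$.

It remains to extend these polynomials to elements of $\mathcal P_d$. Identify polynomials on $T$ with $\mathcal A_T$. In orthonormal coordinates adapted to $T$, distinct monomials are orthogonal. Thus restriction to $T$ is the orthogonal projection $\pi$ onto $\mathcal A_T$. For $p\in\mathcal A_T$,

$$
p\perp\pi\mathcal P_d\iff p\perp\mathcal P_d\iff p\in\mathcal I_d.
$$

Working in each degree, $\pi\mathcal P_d$ is the orthogonal complement of $\mathcal I_d\cap\mathcal A_T$ in $\mathcal A_T$. This complement is exactly the space of polynomial solutions on $T$. ∎

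*Proof of Theorem 1.* Example 1 gives (a) ⇒ (b).

For (b) ⇒ (c), take an equilibrium prior defined near $\mathcal K$. Apply Lemma 3, and then Lemma 4 on a compact convex neighborhood of $\mathcal K$ in its domain. This shows that the prior is a uniform limit of elements of $\mathcal P_d$. The same then holds for $\mathcal R$, so (c) follows from Lemma 4.

Lemmas 4 and 2 give (c) ⇒ (a).

*(c) ⇒ (d).* By Lemmas 4 and 1, it suffices to treat $\mathcal R(W)=q(WF)\Delta(I_d\otimes W)$ with a fixed $F\in\mathbb R^{N\times d}$. The matrix $V^\top F$ has $d+1$ rows and $d$ columns, so some unit vector $w$ satisfies $w^\top V^\top F=0$.

For $\varepsilon\in\{0,1\}^{d+1}$, replace each $Q_j$ by $Q_j(I-2\varepsilon_jww^\top)$. This preserves the joint law and multiplies the determinant in (5) by $(-1)^{\sum_j\varepsilon_j}$. It changes the argument of $\mathcal R$ by

$$
E_\varepsilon=-2\Big(\sum_j\varepsilon_jUQ_jw\Big)(Vw)^\top.
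$$

Since $E_\varepsilon F=0$, the factor $q$ is unchanged. The matrix $I_d\otimes E_\varepsilon$ is linear in $\varepsilon$ and has rank at most $d$ for all real $\varepsilon$. So the minor $\Delta$ is a polynomial of degree at most $d$ in $\varepsilon$, and its alternating sum over $\{0,1\}^{d+1}$ vanishes. Averaging over $\varepsilon$ proves (5).

*(d) ⇒ (c), when $\mathcal K$ has interior.* Put $r=d+1$. For an $r\times r$ matrix $\Xi$, let

$$
\chi_k(\Xi)=\mathbb E\big[\det Q_0\,\langle\Xi,Q_0\rangle^k\big].
$$

For orthogonal $G$, we have $\chi_k(G\Xi)=\det G\cdot\chi_k(\Xi)$. Thus $\chi_k$ is odd in each row and alternating in the rows. It follows that $\chi_k=0$ for $k<r$, and that $\chi_r=\gamma\det$ for a constant $\gamma$. Applying $\det(\partial_\Xi)$ to both sides gives $r!=\gamma\,r!$, so $\gamma=1$.

For small $U$, identity (5) survives mollification in the interior of $\mathcal K$. So we may assume that $\mathcal R$ is smooth. Replace $U$ by $tU$ and expand in $t$, with $\Xi=U^\top\partial\,V$. By independence of the $Q_j$, the left-hand side of (5) equals

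$$
t^{r^2}(r!)^{-r}\det(U^\top\partial\,V)^r\,\mathcal R(W)+O(t^{r^2+1}).
$$

This gives (6), which is (c) in the full-dimensional case. ∎

## Appendix B: Proof of Theorem 2

Let $\mathcal L_d$ be the set of real $N\times N$ matrices of rank at most $d$. A set is *Zariski dense* if no non-zero polynomial vanishes on it.

**Lemma 5.** *$\mathcal H_d(\mathcal K)=C(\mathcal K)$ if and only if $\mathcal L_d+T^\perp$ is Zariski dense in $\mathbb R^{N\times N}$.*

*Proof.* If $\mathcal I_d\cap\mathcal A_T=\{0\}$, then condition (c) holds for every function. Otherwise this intersection contains a non-zero homogeneous $p$. The function $p$ itself violates (c), since $p(\partial)p=(p,p)>0$. So universality is equivalent to $\mathcal I_d\cap\mathcal A_T=\{0\}$.

Every element of $\mathcal I_d$ vanishes on $\mathcal L_d$. Conversely, suppose that $p$ vanishes on $\mathcal L_d$. Then $p(A_1A_2^\top)$ is the zero polynomial in $A_1,A_2\in\mathbb R^{N\times d}$, so $p$ vanishes on all complex matrices of rank at most $d$. These form the complex zero set of $\mathcal I_d$. By the Nullstellensatz, a power of $p$ lies in $\mathcal I_d$.

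Hence $\mathcal I_d\cap\mathcal A_T=\{0\}$ exactly when no non-zero element of $\mathcal A_T$ vanishes on $\mathcal L_d$. This says that the projection of $\mathcal L_d$ is Zariski dense in $T$, which is equivalent to the stated condition. ∎

*Part 1.* Here $T^\perp=\{0\}$, and $\mathcal L_d$ is Zariski dense exactly when $d\ge N$.

*Part 2.* Here $T^\perp=\{v\mathbf 1^\top+\operatorname{Diag}(h):v,h\in\mathbb R^N\}$. Let the columns of $\Pi\in\mathbb R^{N\times(N-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. The map $\Xi\mapsto\Xi\Pi$ is onto, with kernel $\{v\mathbf 1^\top\}$. So we must decide when the matrices

$$
L+\operatorname{Diag}(h)\Pi,\qquad L\in\mathbb R^{N\times(N-1)},\quad\operatorname{rank}L\le d,\quad h\in\mathbb R^N,\tag{12}
$$

are Zariski dense. This is clear for $d\ge N-1$. Otherwise put $a=N-d\ge2$. The rank condition has codimension $a(a-1)$, so $a(a-1)\le N$ is necessary.

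Suppose that $a(a-1)\le N$. Choose non-zero numbers $\gamma_1,\dots,\gamma_a$ with sum zero, and assign a distinct index $i\le N$ to each pair $(r,s)$ with $r\le a$ and $s\le a-1$. Let row $i$ of $P\in\mathbb R^{N\times a}$ be $e_r^\top$, and let row $i$ of $R\in\mathbb R^{N\times(a-1)}$ be $\gamma_re_s^\top$. Set all other rows to zero.

Both matrices have full column rank, and $h\mapsto P^\top\operatorname{Diag}(h)R$ is onto $\mathbb R^{a\times(a-1)}$. Since $\mathbf 1^\top R=0$, we can write $R=\Pi R'$. Choose $L$ of rank $d$ whose left and right kernels are the column spaces of $P$ and $R'$. The manifold of rank-$d$ matrices has tangent space $\{E:P^\top ER'=0\}$ at $L$. So the map (12) is a submersion at $(L,0)$, and its image contains an open set.

Finally, $a(a-1)\le N$ is equivalent to the stated bound on $d$.

*Part 3.* Use the surjection $\Xi\mapsto\frac12\Pi^\top(\Xi+\Xi^\top)\Pi$ onto the symmetric matrices of size $N-1$. Now $T^\perp$ is the sum of its kernel and the diagonal matrices.

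The image of $\mathcal L_d$ consists of matrices of rank at most $2d$. It contains every symmetric matrix with at most $d$ positive and at most $d$ negative eigenvalues, because $uu^\top-vv^\top$ is the symmetric part of $(u+v)(u-v)^\top$. If $2d\ge N-1$, this image contains an open set.

Otherwise put $a=N-1-2d\ge1$. The rank condition has codimension $a(a+1)/2$, so $a(a+1)/2\le N$ is necessary. Suppose that it holds. For $a\ge2$, let $R\in\mathbb R^{N\times a}$ have the rows $(e_r+e_s)^\top$ for $r<s$ and the rows $-(a-1)e_r^\top$, followed by zero rows. For $a=1$, let $R=e_1-e_2\in\mathbb R^N$.

Then $R$ has full column rank and can be written as $\Pi R'$. The map $h\mapsto R^\top\operatorname{Diag}(h)R$ is onto the symmetric $a\times a$ matrices. Take a symmetric $L$ of signature $(d,d)$ whose kernel is the column space of $R'$. The matrices of this signature have tangent space $\{E=E^\top:R'^\top ER'=0\}$ at $L$. So $(L,h)\mapsto L+\Pi^\top\operatorname{Diag}(h)\Pi$ is a submersion at $(L,0)$.

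The inequality $a(a+1)/2\le N$ is equivalent to the stated bound. ∎

## Appendix C: Proof of Proposition 1

*Part 1.* By Lemma 1, $\mathcal P_1$ contains $\operatorname{tr}W^k$ and $q(Wu)$ for every polynomial $q$. The system (6) is invariant under transposition, so $\mathcal P_1$ also contains $q(W^\top u)$. Now apply Lemma 2, the Weierstrass theorem, and the uniformly convergent series $\log\det(I-W)=-\sum_{k\ge1}\operatorname{tr}(W^k)/k$.

*Part 2.* The operators in (6) are homogeneous of order $(d+1)^2$, so they annihilate all polynomials of lower degree.

If $N\ge2d+3$, take $U=[e_1,\dots,e_{d+1}]$. Let $V$ have $d+1$ independent columns, each orthogonal to $\mathbf 1$ and supported on the next $d+2$ coordinates. For $\mathcal K=\mathcal S$, the polynomial $p=\det(U^\top WV)^{d+1}$ is then a non-zero element of $\mathcal I_d\cap\mathcal A_T$. Since $p(\partial)p>0$, it violates (c).

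*Part 3.* Put $Z=W\oplus W^\top$, and let $C$ swap the two blocks. Then $\operatorname{tr}((CZ)^{2k})=2\operatorname{tr}((W^\top W)^k)$. By the proof of Lemma 1, this polynomial lies in the span of the entries of the products

$$
\operatorname{Sym}^{a_1}W\otimes\operatorname{Sym}^{a_2}W^\top\otimes\wedge^{r_1}W\otimes\wedge^{r_2}W^\top.
$$

Transposing $W$ does not change the span of the entries of a symmetric or exterior power. So this span equals that of (9) with $d=2$, and $\operatorname{tr}((W^\top W)^k)\in\mathcal P_2$. Approximating $x\mapsto g(\sqrt x)$ by polynomials finishes the proof. ∎

## Appendix D: Proof of Proposition 2

Let $\ell=\lfloor N/3\rfloor$. Let $\Gamma\in\mathbb R^{3\times2}$ have orthonormal columns orthogonal to $\mathbf 1$. Its rows have squared norm $2/3$. Given $2\times2$ matrices $X_1,\dots,X_\ell$ of spectral norm at most $1$, form the block-diagonal matrix with blocks

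$$
\frac c3\mathbf 1\mathbf 1^\top+\frac c2\,\Gamma X_j\Gamma^\top\quad(j=1,\dots,\ell),\qquad cI_{N-3\ell}.
$$

Shift its columns cyclically by three places, and call the result $W(X_1,\dots,X_\ell)$.

The entries of $\Gamma X_j\Gamma^\top$ are at most $2/3$ in absolute value, so this matrix is non-negative. Its row sums equal $c$. Its non-zero entries lie between one and five places to the right of the diagonal, modulo $N\ge6$. Hence it belongs to $\mathcal S$.

Its singular values are $c$, repeated $N-2\ell\ge K$ times, together with those of the matrices $\frac c2X_j$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$
\mathcal R_K\big(W(X_1,\dots,X_\ell)\big)=(N-2\ell-K)c+\frac c2\sum_{j=1}^\ell\|X_j\|_*.
$$

Let $\mathbb E_+$ denote expectation when the $X_j$ are independent copies of $\cos\theta\,Q$. Let $\mathbb E_-$ denote expectation when they are independent copies of $\xi\zeta^\top$. Apply (1) to one block at a time, conditionally on the others. This gives $\mathbb E_+\Phi=\mathbb E_-\Phi$ for every $\Phi\in\mathcal H_1(\mathcal S)$.

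On the other hand, $\mathbb E\|\cos\theta\,Q\|_*=4/\pi$ and $\|\xi\zeta^\top\|_*=1$. Therefore

$$
2\max_{\mathcal S}|\mathcal R_K-\Phi|\ge\mathbb E_+\mathcal R_K-\mathbb E_-\mathcal R_K=\frac{c\ell}2\Big(\frac4\pi-1\Big).
$$

Dividing by two gives the claim. ∎
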